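# Outage Limits of Age-of-Information for Multi-Source Systems with Few Scheduling Grants

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ periodic sources share a channel, round robin can make the outage probability of the age of information (AoI) decay exponentially in $n$. To do so, it reassigns the channel after every packet. This work determines how many reassignments, or grants, are needed per period. We count outage per period, allow transmissions to be paused and resumed, and assume an unbounded transmission time with a regular tail that is exponential or lighter. For age thresholds between one and two periods, we derive matching upper and lower bounds over all policies. For an exponential tail, they give the exact decay rate with $\rho\log n$ grants for every $\rho$. For lighter tails, the decay rate jumps from zero to its unconstrained value at a sharp threshold, which is $\log n/\log\log n$ for Poisson transmission times. For larger age thresholds, the bounds on the number of grants differ by a constant factor. With a fixed number of grants, the outage probability does not tend to zero.

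## I. Introduction

The age of information (AoI) measures how old a monitor's knowledge of a source is [1], [2]. Applications with strict freshness requirements need the AoI to stay below a threshold with high probability, even when many sources share one channel.

In [3], Lin, Huang, and Hsu studied this problem for $n$ sources that are sampled together every $nb$ time units and have i.i.d. transmission times. For round robin with single packet queues, they showed that the probability of a peak age of at least $nx$ decays in $n$ at rate at least $I(x-b)$. Here $I$ is the rate function of the transmission time. The analysis was extended to heterogeneous periods in [4] and to randomized scheduling in [5].

The periodic model of [3] is motivated by semi-persistent scheduling, in which channel time is allocated in advance. Round robin, however, hands the channel to the next source at the random instant when a transmission ends. It therefore uses up to $n$ scheduling grants per period, whereas a fully persistent allocation uses none. We ask how far this number can be reduced without losing the guarantee of [3].

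Limited adaptivity has been studied in other settings. Average-age criteria with imperfect or no feedback were considered in [6], [7]. Single links with few retransmission rounds or decoding times were analyzed in [8], [9], and expected makespan under restricted adaptivity in [10]. The closest result we know comes from communication complexity. In [11], Huang, Pettie, Zhang, and Zhang proved that testing $k$ equalities in $r$ rounds with error $2^{-E}$ takes $\Omega(Ek^{1/r})$ bits. Linear communication with exponentially small error therefore takes order $\log k$ rounds. Our lower bound borrows their idea of following a shrinking set of unresolved items through the rounds. We need in addition exact constants, general distributions, and rounds that the scheduler may interrupt at any time.

We assume resumable transmissions and the tail condition in Assumption 1, and we count outage per period. Let $H(v)=-\log\Pr(V>v)$ for the transmission time $V$. Roughly, we show that a Chernoff bound with parameter $\theta$ can be attained if and only if there are enough grants to iterate $v\mapsto H(v)/\theta$ from a constant up to $n$. For $b<x\le 2b$, which includes the simulation setting of [3], this has two consequences.

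1. If $H(v)\sim\theta_\infty v$, the best decay rate with $\rho\log n$ grants per period is
$$\max_{0\le\phi\le\theta_\infty e^{-1/\rho}}\left[\phi(x-b)-\log\mathbb E e^{\phi V}\right].$$
2. If $H(v)/v\to\infty$, the best decay rate is zero below a sharp threshold on the number of grants, and $I(x-b)$ above it. For the Poisson times simulated in [3], the $n$ grants can be reduced to $(1+\epsilon)\log n/\log\log n$, but not to $(1-\epsilon)\log n/\log\log n$.

For $x>2b$, we determine the number of grants needed for the rate $I(x-b)$ up to a constant factor. This requires that the rate be positive and attained at a Chernoff parameter below the tail decay rate.

Section II presents the model. Section III constructs the policies, and Section IV bounds all policies from below. Section V derives the thresholds, and Section VI concludes. Full proofs are in the appendices.

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $(x)^+=\max\{0,x\}$. Logarithms are natural, $a\sim b$ means $a/b\to1$, and $f^r$ is the $r$-fold iterate of $f$.

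## II. System Model and Problem Formulation

### A. Network Model

As in [3], $n$ sources update a destination through a base station (BS). Batch $k\ge1$ contains one packet per source and arrives at time $knb$. Period $k$ is the interval $[knb,(k+1)nb)$.

The transmission times $V_i(k)$ are i.i.d. copies of $V\ge0$ and are not known in advance. A packet is delivered when the channel time it has received reaches its transmission time. Transmissions may be paused, resumed, or abandoned, as with incremental redundancy.

**Definition 1 (Grant).** A grant is a timetable that divides future time into slots and assigns each slot to at most one packet, which must have arrived by then. It remains in force until the next grant. Time assigned to an already delivered packet is wasted. An *$R$-grant policy* issues at most $R$ grants in each period.

The BS sees every delivery immediately. It may randomize, and it may issue a grant at any stopping time. Only the number of grants is limited, not their size. Round robin with single packet queues is an $n$-grant policy.

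**Assumption 1.** $V$ is unbounded, and $H(v)=-\log\Pr(V>v)$ satisfies $H(v)\sim v\kappa(v)$ as $v\to\infty$. Here $\kappa$ is either a positive constant or a nondecreasing positive function tending to infinity. We write $\theta_\infty=\lim_{v\to\infty}\kappa(v)$.

This assumption is in force throughout. It covers exponential, geometric, gamma, and Poisson times, as well as Weibull times with shape at least one.

### B. Age of Information and Problem Formulation

The AoI of a source is the time since the arrival of its newest delivered packet. Fix a threshold $nx$ with $x>b$, and put
$$y=x-b,\qquad m=\lceil y/b\rceil .$$
Thus $m=1$ exactly when $x\le2b$.

Let $O_i(k)$ be the event that no packet of source $i$ from batch $k$ or later is delivered before time $knb+ny$. On this event, the AoI reaches $nx$. Under first-come-first-serve, it is exactly the event in [3] that the $k$-th peak age is at least $nx$.

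**Definition 2 (Outage probability).** The outage probability of a policy is
$$P^n_{out}(x)=\limsup_{K\to\infty}\frac1{nK}\sum_{k=1}^K\sum_{i=1}^n\Pr(O_i(k)).$$
Its infimum over $R$-grant policies is $P^n_R(x)$.

We count per period because a count per delivered update would reward a policy for starving a source. If a source is in outage in a fraction $p$ of the periods, then at most a fraction $mp/(1-p)$ of its age-reducing updates have peak age at least $nx$. Indeed, distinct violations cause distinct events $O_i(k)$, and one update prevents at most $m$ such events. Our policies therefore also give guarantees on peak age.

**Definition 3 (Asymptotic decay rate).** For a sequence of budgets $R_n$, let $\underline\gamma(x)$ and $\overline\gamma(x)$ be the lower and upper limits of $-\frac1n\log P^n_{R_n}(x)$. We write $\gamma(x)$ when they agree.

Let $\Lambda(\phi)=\log\mathbb Ee^{\phi V}$. Let $\Lambda_m$ be the same function for the minimum of $m$ independent copies of $V$, so that $\Lambda_1=\Lambda$. Define
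$$I(y)=\sup_{\phi\ge0}[\phi y-\Lambda(\phi)],\qquad J_m(\theta)=\max_{0\le\phi\le\theta}[\phi y-\Lambda_m(\phi)].$$
The function $J_m$ is continuous on $[0,\theta_\infty)$, and $J_m(\theta)\le\theta y$.

We use Cramér's theorem in the following form [12, Sec. 2.2]. If $U_1,U_2,\dots$ are i.i.d. with a finite moment generating function near zero, then
$$-\frac1n\log\Pr\Big(\sum_{i=1}^nU_i\ge ns\Big)\to\sup_{\phi\ge0}\big[\phi s-\log\mathbb Ee^{\phi U_1}\big].\tag{1}$$
When $m=1$, some source is in outage whenever $\sum_iV_i(k)\ge ny$. Hence, for any budgets,
$$\overline\gamma(x)\le I(y)\qquad(b<x\le2b).\tag{2}$$

The next quantity governs the number of grants.

**Definition 4 (Ladder length).** For $0<\theta<\theta_\infty$, let $f_\theta(v)=v\kappa(v)/\theta$. Fix $v_0>0$ with $\kappa(v_0)>\theta$, and set
$$L_\theta(z)=\min\{r\ge0:f_\theta^r(v_0)\ge z\}.$$

**Lemma 1.** *The ladder length has the following properties.*

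1. *$L_\theta(z)\to\infty$ and $L_\theta(z)=O(\log z)$. Changing $v_0$ changes it by $O(1)$.*
2. *$L_\theta(n/\log^3n)\sim L_\theta(n)$.*
3. *If $\theta_\infty=\infty$, then $L_\theta(n)\sim L_1(n)$ for every $\theta>0$.*

*Proof.* See Appendix A. ∎

## III. Ladder Policies

### A. Transmission time under a ladder

A *ladder* is an unbounded sequence $0=\ell_0<\ell_1<\cdots$. A *climb* serves a set of packets in steps. Step $r$ is a single grant that gives each still undelivered packet a slot of length $\ell_r-\ell_{r-1}$. Each step runs to its end, so acknowledgments are needed only once per grant. A packet occupies the channel for a total time of
$$\tilde V=\min\{\ell_r:\ell_r\ge V\}.$$

The rungs can be spaced widely with almost no effect on the moment generating function.

**Lemma 2.** *Let $0<\phi<\theta<\theta_\infty$ and $\epsilon>0$. There are a ladder, an index $r_0$, and a constant $c$, none depending on $n$, such that*
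$$\mathbb Ee^{\phi\tilde V}\le e^{\Lambda(\phi)+\epsilon},\qquad \mathbb Ee^{\phi(\tilde V-\ell_{r_0})^+}\le e^\epsilon,\tag{3}$$
*and a climb issues at most $L_\theta(n)+c$ grants in any one period.*

*Proof.* We use a fine uniform grid up to $\ell_{r_0}$ and iterate $f_\theta$ from there. Details are in Appendix B. ∎

### B. Outage analysis under a ladder

**Theorem 1.** *Let $x>b$ and $0<\theta<\theta_\infty$. Put $w=1$ if $m=1$, and $w=m+1$ otherwise. If $R_n-wL_\theta(n)\to\infty$, then*
$$\underline\gamma(x)\ge J_1(\theta).$$

*Proof.* For $m=1$, the BS runs one climb per batch. For $m\ge2$, it runs the lower steps on groups of sources in round robin order and shares the upper steps among the groups. See Appendix C. ∎

## IV. Arbitrary Policies

### A. A balanced selection

To bound the outage probability from below, we keep a shrinking set of sources undelivered through successive grants. This set should receive no more than its proportional share of the channel time. Since the BS may interrupt a grant in response to what it sees, the share must be controlled at all possible interruption times. We use a standard vertex-rounding argument in the spirit of [13].

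**Lemma 3.** *Let $z_i\in[0,\infty)^d$ for $i$ in a finite set $\mathcal S$, and let $q\in[0,1]$. Some $\mathcal S'\subseteq\mathcal S$ satisfies $|\mathcal S'|\ge q|\mathcal S|-d$ and, coordinatewise, $\sum_{i\in\mathcal S'}z_i\le q\sum_{i\in\mathcal S}z_i$.*

*Proof.* Maximize $\sum_i\xi_i$ over $\xi\in[0,1]^{\mathcal S}$ subject to $\sum_i\xi_iz_i\le q\sum_iz_i$. The point $\xi_i\equiv q$ is feasible, and an optimal vertex has at most $d$ fractional coordinates. Take the coordinates equal to one. ∎

### B. Outage analysis under arbitrary policies

**Theorem 2.** *Let $x>b$ and $0<\theta<\theta_\infty$. If $L_\theta(n/\log^3n)-mR_n\to\infty$, then*
$$\overline\gamma(x)\le J_m(\theta).$$

*Proof.* We apply Lemma 3 at each grant and then change measure. See Appendix D. ∎

The intuition is as follows. With about $n/a$ sources remaining, most of them can receive only $O(a)$ channel time. Keeping them all undelivered costs about $\kappa(a)$ in log-probability per unit of channel time. Keeping only a fraction $\theta/\kappa(a)$ costs $\theta$ per unit and leaves about $n/f_\theta(a)$ sources. This can be repeated for about $L_\theta(n)$ grants before the set is exhausted.

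With a bounded budget, the outage probability has a floor.

**Theorem 3.** *For every $x>b$ and every fixed $R$, $\liminf_{n\to\infty}P_R^n(x)>0$.*

*Proof.* A positive fraction of the remaining sources outlasts each timetable. See Appendix E. ∎

## V. Discussion and Examples

For $m=1$, the rates in Theorems 1 and 2 coincide. We first consider exponential tails.

**Corollary 1.** *Let $b<x\le2b$ and $\theta_\infty<\infty$. If $R_n/\log n\to\rho\in[0,\infty)$, then*
$$\gamma(x)=J_1\big(\theta_\infty e^{-1/\rho}\big),$$
*where $e^{-1/0}=0$.*

*Proof.* Here $L_\theta(z)=\log z/\log(\theta_\infty/\theta)+O(1)$. Theorem 1 applies to every $\theta<\theta_\infty e^{-1/\rho}$, and Theorem 2 applies to every $\theta$ between $\theta_\infty e^{-1/\rho}$ and $\theta_\infty$. The claim follows from the continuity of $J_1$ and from $\underline\gamma\ge0$. ∎

For exponential times with mean $\mu<y$, the full rate $I(y)$ is reached exactly when $\rho\ge\rho^*=1/\log\frac{y}{y-\mu}$. For smaller $\rho$,
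$$\gamma(x)=\frac y\mu e^{-1/\rho}+\log\big(1-e^{-1/\rho}\big).$$
With $b=5$, $x=10$, and $\mu=3$, we get $\rho^*\approx1.09$.

For lighter tails, the transition is abrupt.

**Corollary 2.** *Let $b<x\le2b$, $\theta_\infty=\infty$, and $\epsilon>0$. If $R_n\ge(1+\epsilon)L_1(n)$, then $\gamma(x)=I(y)$. If $R_n\le(1-\epsilon)L_1(n)$, then $\gamma(x)=0$.*

*Proof.* By Lemma 1, Theorem 1 applies to every $\theta$ in the first case, and (2) gives the matching bound. In the second case, Theorem 2 gives $\overline\gamma(x)\le\theta y$ for every $\theta>0$. ∎

For Poisson times, $H(v)\sim v\log v$. One iteration of $f_1$ increases $u=\log v$ by $(1+o(1))\log u$, so the threshold is
$$L_1(n)\sim\frac{\log n}{\log\log n}.$$

If $H(v)\sim cv^\alpha$ with $\alpha>1$, one iteration of $f_\theta$ maps $u$ to $\alpha u+\log(c/\theta)$. Both $L_\theta(n)$ and $L_\theta(n/\log^3n)$ then equal $\log\log n/\log\alpha+O(1)$. For $b<x\le2b$, the theorems thus locate the transition within a bounded window. The rate is $I(y)$ if $R_n-\log\log n/\log\alpha\to+\infty$, and it is zero if this difference tends to $-\infty$.

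The same orders of growth apply to larger age thresholds. Put $L(n)=\log n$ if $\theta_\infty<\infty$, and $L(n)=L_1(n)$ otherwise.

**Corollary 3.** *Let $x>b+\mathbb EV$, and suppose that $\Lambda'(\theta)\ge y$ for some $\theta\in(0,\theta_\infty)$. There are constants $c_1,c_2>0$ such that $\underline\gamma(x)\ge I(y)$ if $R_n\ge c_2L(n)$, while $\overline\gamma(x)<I(y)$ if $R_n\le c_1L(n)$.*

*Proof.* For the given $\theta$, we have $J_1(\theta)=I(y)>0$, and Theorem 1 gives the first claim. For the second, apply Theorem 2 with a parameter smaller than $I(y)/y$. Both ladder lengths are of order $L(n)$, by Lemma 1 and the formula in the proof of Corollary 1. ∎

The condition on $\Lambda'$ holds for all the distributions listed after Assumption 1.

## VI. Conclusion

Under Assumption 1 and with resumable transmissions, the number of grants needed for exponentially small AoI outage is governed by iterating the log-tail of the transmission time. For thresholds up to two periods, we obtained the exact tradeoff for exponential tails and a sharp threshold for lighter ones. A fixed ladder of slot lengths attains these limits, even in comparison with policies that see every delivery instantly. For larger thresholds, the best constant in the number of grants remains open.

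## Appendix A: Proof of Lemma 1

The map $f_\theta$ is nondecreasing, and $f_\theta(v)\ge gv$ for $v\ge v_0$, where $g=\kappa(v_0)/\theta>1$. Given two starting points, a bounded number of iterations takes the smaller past the larger. This proves part 1.

The increments of $\log f_\theta^r(v_0)$ are nondecreasing in $r$. Put $z=n/\log^3n$. Every increment after the first $L_\theta(z)$ is at least $\log(z/v_0)/L_\theta(z)$. Hence
$$L_\theta(n)-L_\theta(z)\le1+\frac{3\log\log n}{\log(z/v_0)}L_\theta(z),$$
which proves part 2.

For part 3, let $\theta<\theta'$ and fix $j\ge1$. For large $v$, we have $f_{\theta'}(v)\ge(\theta'/\theta)^jv$. Also, $f_{\theta'}(cv)\ge c(\theta/\theta')f_\theta(v)$ for $c\ge1$. Applying the second inequality $j$ times gives $f_{\theta'}^{j+1}(v)\ge f_\theta^j(v)$ for large $v$. Therefore
$$L_\theta-O(1)\le L_{\theta'}\le(1+1/j)L_\theta+O(1).$$
Since $j$ is arbitrary, $L_\theta\sim L_{\theta'}$. ∎

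## Appendix B: Proof of Lemma 2

Fix $\lambda\in(\phi,\theta)$ and $g\in(1,\theta_\infty/\theta)$, and put $\delta=\epsilon/(2\phi)$. Define $\ell_r=r\delta$ for $r\le r_0$ and $\ell_{r+1}=f_\theta(\ell_r)$ for $r\ge r_0$.

If $r_0$ is large, Assumption 1 gives $\ell_{r+1}\ge g\ell_r$ and $H(\ell_r)\ge\lambda\ell_{r+1}$ for all $r\ge r_0$. Increasing $r_0$ if necessary, we obtain
$$\mathbb E\big[e^{\phi\tilde V};V>\ell_{r_0}\big]\le\sum_{r\ge r_0}e^{\phi\ell_{r+1}-H(\ell_r)}\le\sum_{j\ge1}e^{-(\lambda-\phi)g^j\ell_{r_0}}\le\frac\epsilon2 .$$
On $\{V\le\ell_{r_0}\}$, we have $\tilde V\le V+\delta$ and $\tilde V\le\ell_{r_0}$. The two expectations in (3) are thus at most $e^{\Lambda(\phi)+\epsilon/2}+\epsilon/2$ and $1+\epsilon/2$. As $\Lambda(\phi)\ge0$, (3) follows.

By Lemma 1, at most $L_\theta(n)+O(1)$ steps $r$ have $r\le r_0$ or $\ell_{r-1}<n$. Every other step lasts at least $(g-1)n$, so only $O(1)$ of them begin in one period. ∎

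## Appendix C: Proof of Theorem 1

Fix $\phi\in(0,\theta)$ and $\epsilon>0$, and take the ladder of Lemma 2.

**The case $m=1$.** At each arrival, the BS abandons all older packets and starts a climb on the new batch. This uses at most $L_\theta(n)+c\le R_n$ grants per period for large $n$. An outage requires $\sum_i\tilde V_i(k)\ge ny$, so the Chernoff bound gives
$$P_{out}^n(x)\le e^{-n[\phi y-\Lambda(\phi)-\epsilon]}.$$
Let $n\to\infty$, then $\epsilon\to0$, and optimize over $\phi$.

**The policy for $m\ge2$.** Fix $G\ge2$ and divide the sources into $G$ groups of size at most $\lceil n/G\rceil$. The BS visits the groups cyclically and keeps a *pool* of unfinished packets. Let $\beta_j$ be the period in which visit $j$ begins, with $\beta_j=0$ for $j\le0$.

- Visit $j$ begins as soon as the BS is free and the index of the current period exceeds $\beta_{j-G}$.
- The visit discards the group's packets from the pool. It then runs steps $1,\dots,r_0$ on the group's packets from batch $\beta_j$. Those still undelivered enter the pool.
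- After visit $j$, the BS performs a *flush* if $\beta_{j-G+1}>\beta_{j-G}$ and the index of the current period is less than $\beta_{j-G+1}+m$. A flush runs steps $r_0+1,r_0+2,\dots$ on the pool until it is empty.

At most $G$ visits begin in period $k$. The flushes that begin in period $k$ have distinct values of $\beta_{j-G+1}$, all in $\{k-m+1,\dots,k\}$. At most one visit or flush is carried over from earlier periods. The number of grants per period is therefore at most $(G+1)r_0+(m+1)(L_\theta(n)+c)$, which is at most $R_n$ for large $n$.

**The outage probability for $m\ge2$.** Let $X_j$ and $Y_j$ be the sums of $\min\{\tilde V,\ell_{r_0}\}$ and of $(\tilde V-\ell_{r_0})^+$ over the packets of visit $j$. Set both to zero for $j\le0$. Define
$$W_h=\sum_{j=h}^{h+G}(X_j+Y_j)+\sum_{j=h-G+1}^{h-1}Y_j .$$
Each visit takes new packets without regard to their transmission times, so these times are i.i.d. across visits. By (3),
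$$\mathbb Ee^{\phi W_h}\le\exp\{(n+\lceil n/G\rceil)(\Lambda(\phi)+\epsilon)+n\epsilon\}.\tag{4}$$

Given $k\ge1$, let $h$ be the largest index with $\beta_h<k$. Then $0\le h\le G(k-1)$. After time $knb$, the BS does not wait before any of the visits $j=h+1,\dots,h+G$, because $\beta_{j-G}<k$. The pool only ever holds packets from the last $G$ visits. Hence visit $h+G$, and the flush after it if there is one, end by time $knb+W_h$.

Suppose that $W_h<ny$. That flush does take place, because $\beta_{h+1}\ge k>\beta_h$ and visit $h+G$ ends before time $(k+m)nb$. No packet of visits $h+1,\dots,h+G$ is discarded before the flush. Every source therefore has a packet from batch $k$ or later delivered in time, and no $O_i(k)$ occurs.

A given $h$ corresponds to $\beta_{h+1}-\beta_h\le2+W_h/(nb)$ values of $k$. Consequently,
$$P^n_{out}(x)\le G\sup_h\mathbb E\Big[2+\frac{W_h}{nb};\,W_h\ge ny\Big]\le G\Big(2+\frac yb+\frac1{\phi b}\Big)e^{-\phi ny}\sup_h\mathbb Ee^{\phi W_h}.$$
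By (4), $\underline\gamma(x)\ge\phi y-(1+1/G)(\Lambda(\phi)+\epsilon)-\epsilon$. Let $G\to\infty$ and $\epsilon\to0$, and optimize over $\phi$. ∎

## Appendix D: Proof of Theorem 2

Fix an $R_n$-grant policy and an index $k$, and shift time so that batch $k$ arrives at $0$. Each source has $m$ packets arriving in $[0,ny)$, which we call *useful*. At most $M=mR_n+1$ timetables are in force in this window, including the inherited one. All estimates below are uniform in the policy and in $k$.

**Step 1: Constants.** Fix $\lambda\in(\theta,\theta_\infty)$ and $\epsilon\in(0,1)$. Choose $c_\epsilon>0$ such that
$$H(u)\le(1+\epsilon)u\kappa(u)+c_\epsilon\quad\text{for all }u\ge0.\tag{5}$$
Choose $B>y$ with $(\lambda/\theta)(B-y)\ge B+1$. Then choose $a_1$ so large that $\kappa(a_1)>\lambda$ and $B(1+mc_\epsilon)/a_1\le\epsilon$. If $\theta_\infty=\infty$, we also require $\lambda/\kappa(a_1)\le\epsilon/(1+\epsilon)$. Put
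$$a_{r+1}=f_\theta(a_r),\qquad\kappa_r=\kappa(a_r),\qquad q_r=\lambda/\kappa_r,\qquad N=\lceil\log^2n\rceil .$$
By the hypothesis and Lemma 1, $M=O(\log n)$ and $a_{M+1}\le n/\log^3n$ for large $n$. Thus, for large $n$,
$$M/N\le\epsilon,\qquad n/a_{M+1}\ge N+1.\tag{6}$$

**Step 2: A sufficient condition for outage.** Fix a set $\mathcal S_0$ of $\lceil Bn/a_1\rceil$ *tagged* sources. Put
$$n'=n-|\mathcal S_0|,\qquad s=\min\{y,\Lambda_m'(\lambda)\},\qquad T=ny-n's\in(0,ny].$$
Let $U_i$ be the smallest transmission time among the useful packets of source $i$. Let $\mathcal A$ be the event $\sum_{i\notin\mathcal S_0}U_i\ge n's$.

Write $u_{i,p}(t)$ for the time in $[0,t]$ assigned to useful packet $p$ of source $i$, including wasted time. Put $u_i=\sum_pu_{i,p}$. Source $i$ is *pending* at $t$ if each of its useful packets $p$ has transmission time greater than $u_{i,p}(t)$.

Let $\sigma$ be the first time at which $\sum_{i\in\mathcal S_0}u_i(t)=T$, or $ny$ if that is earlier. Suppose that $\mathcal A$ occurs and a tagged source is pending at $\sigma$. Then some $O_i(k)$ occurs. This is immediate if $\sigma=ny$. Otherwise, the tagged sources have used time $T$ and need more, while the others need at least $ny-T$.

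From now on, we condition on the policy's randomness and on all transmission times except those of the tagged sources' useful packets. This determines $\mathcal A$.

**Step 3: Nested sets.** Divide $[0,\sigma]$ at the grant times into phases with endpoints $0=\tau_0\le\dots\le\tau_M=\sigma$, adding empty phases if needed. We choose $\mathcal S_r\subseteq\mathcal S_{r-1}$ at the start of phase $r$, when its timetable is known.

Let $\bar u_{i,p}$, $\bar u_i$, and $\bar\sigma$ be the values of $u_{i,p}$, $u_i$, and $\sigma$ if that timetable were never replaced. For $\nu\in[N]$, let $t_\nu$ be the first time at which
$$\sum_{i\in\mathcal S_0}[\bar u_i(t)-u_i(\tau_{r-1})]=\nu T/N,$$
or $\bar\sigma$ if that is earlier. Then $t_N=\bar\sigma\ge\tau_r$.

Remove from $\mathcal S_{r-1}$ the sources with $\bar u_i(\bar\sigma)>a_r$. There are at most $T/a_r\le ny/a_r$ of them. Apply Lemma 3 to the rest, with $q=q_r$ and
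$$z_i=\big(u_i(\tau_{r-1}),\ \bar u_i(t_1)-u_i(\tau_{r-1}),\ \dots,\ \bar u_i(t_N)-u_i(\tau_{r-1})\big).$$
Call the resulting set $\mathcal S_r$.

We claim that $|\mathcal S_r|\ge Bn/a_{r+1}$ for $0\le r\le M$. This holds for $r=0$. Since $q_r/a_r=(\lambda/\theta)/a_{r+1}$, induction and (6) give
$$|\mathcal S_r|\ge q_r\frac{(B-y)n}{a_r}-(N+1)\ge\frac{(B+1)n}{a_{r+1}}-(N+1)\ge\frac{Bn}{a_{r+1}}.$$
In particular, $\mathcal S_M$ is not empty.

Next, define
$$Z_r=\sum_{i\in\mathcal S_0}[u_i(\tau_r)-u_i(\tau_{r-1})],\qquad F_r=\sum_{i\in\mathcal S_r}u_i(\tau_r),\qquad F_r'=\sum_{i\in\mathcal S_r}u_i(\tau_{r-1}).$$
Then $\sum_rZ_r\le T$ and $F_0=F_1'=0$. If $\nu$ is the least index with $t_\nu\ge\tau_r$, then $(\nu-1)T/N\le Z_r$. The choice of $\mathcal S_r$ therefore gives, on every sample path,
$$F_r-F_r'\le q_r(Z_r+T/N),\qquad F_r'\le q_rF_{r-1}.\tag{7}$$

**Step 4: Change of measure.** Let $\mathcal E_r$ be the event that all sources in $\mathcal S_r$ are pending at $\tau_r$, and let $\mathcal E=\bigcap_{r=0}^M\mathcal E_r$. Put $Q_0=\mathbf 1_{\mathcal E_0}e^{m|\mathcal S_0|H(0)}$, which has mean one. For $r\ge1$, put
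$$Q_r=\mathbf 1_{\mathcal E_r}\exp\Big\{\sum_{i\in\mathcal S_r}\sum_p\big[H(u_{i,p}(\tau_r))-H(u_{i,p}(\tau_{r-1}))\big]\Big\}.$$

Condition on $\mathcal E_0\cap\dots\cap\mathcal E_{r-1}$ and on the history at the start of phase $r$. Condition further on all transmission times other than those of the useful packets of $\mathcal S_r$. These remaining times are independent, each distributed as $V$ given $V>u_{i,p}(\tau_{r-1})$, because any values above those levels produce the same history.

Let $\tau^*$ be the end of phase $r$ in the run where all these times exceed $ny$. Under the conditioning, $\tau^*$ is deterministic. The actual run agrees with that run until one of these packets is delivered. Hence $\mathcal E_r$ occurs exactly when each of the times exceeds $\bar u_{i,p}(\tau^*)$, and in that case $\tau_r=\tau^*$.

The conditional probability of $\mathcal E_r$ is thus the reciprocal of the value that $Q_r$ takes on $\mathcal E_r$. So $Q_r$ has conditional mean one, and $\mathbb E[Q_0Q_1\cdots Q_M]=1$.

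Let $r(i)$ be the last index $r$ with $i\in\mathcal S_r$. The product telescopes, giving
$$\mathbb E[\mathbf 1_{\mathcal E}e^{C}]=1,\qquad C=\sum_{i\in\mathcal S_0}\sum_pH\big(u_{i,p}(\tau_{r(i)})\big).\tag{8}$$

**Step 5: Bounding $C$.** A source with $r(i)=r\ge1$ has $u_i(\tau_r)\le a_r$. Setting $F'_{M+1}=0$, we obtain from (5)
$$C\le mc_\epsilon|\mathcal S_0|+(1+\epsilon)\sum_{r=1}^M\kappa_r(F_r-F'_{r+1}).$$
The last sum equals
$$\sum_{r=1}^M\kappa_r(F_r-F_r')+\sum_{r=2}^M(\kappa_r-\kappa_{r-1})F_r'.\tag{9}$$
By (6) and (7), the first term of (9) is at most $\lambda(1+\epsilon)T$.

The second term vanishes if $\kappa$ is constant. Otherwise, it is at most $\lambda\sum_rF_r$ by (7). Summing $F_r\le q_1(F_{r-1}+Z_r+T/N)$ over $r$ then gives
$$\sum_rF_r\le\frac{q_1}{1-q_1}(1+\epsilon)T\le\epsilon(1+\epsilon)T.$$
In both cases, $C\le mc_\epsilon|\mathcal S_0|+(1+\epsilon)^3\lambda T$. By (8), under the conditioning of Step 2,
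$$\Pr(\mathcal E)\ge\exp\{-mc_\epsilon|\mathcal S_0|-(1+\epsilon)^3\lambda T\}.\tag{10}$$

**Step 6: Conclusion.** Since $\mathcal S_M$ is not empty, Step 2 gives $\sum_i\Pr(O_i(k))\ge\Pr(\mathcal A\cap\mathcal E)$. Also, $T\le n(y-s)+|\mathcal S_0|y$. Put $I_m(s)=\sup_{\phi\ge0}[\phi s-\Lambda_m(\phi)]$. Then (1), (10), and the choice of $a_1$ give
$$\overline\gamma(x)\le I_m(s)+\epsilon+(1+\epsilon)^3\lambda(y-s+\epsilon y).$$
Letting $\epsilon\to0$ leaves the bound $I_m(s)+\lambda(y-s)$.

If $\Lambda_m'(\lambda)\ge y$, then $s=y$ and the supremum defining $I_m(y)$ is attained in $[0,\lambda]$. The bound then equals $J_m(\lambda)$. Otherwise, $s=\Lambda_m'(\lambda)$ and the bound is $\lambda y-\Lambda_m(\lambda)$, which again equals $J_m(\lambda)$. Letting $\lambda\downarrow\theta$ completes the proof. ∎

## Appendix E: Proof of Theorem 3

Use the window and terminology of Appendix D, but divide the whole window into $M=mR+1$ phases. With probability tending to one, at least $p_0n$ sources are pending at time $0$, where $p_0=\frac12e^{-mH(0)}$.

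Suppose that at least $pn$ sources are pending at the start of a phase. Even if the current timetable is never replaced, at least $pn/2$ of them receive at most $2y/p$ time in the whole window. Condition on the history and on the set of pending sources. Each of these sources then independently has all its useful transmission times above $2y/p$ with probability at least $e^{-mH(2y/p)}$. Such a source is still pending when the phase ends.

By Hoeffding's inequality, with probability tending to one, at least $p'n$ sources remain pending, where
$$p'=\frac p4e^{-mH(2y/p)}>0.$$
Iterating $M$ times gives a constant $p_M>0$. With probability tending to one, uniformly in the policy and in $k$, at least $p_Mn$ of the events $O_i(k)$ occur. Hence $\liminf_nP_R^n(x)\ge p_M$. ∎
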